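# The Price of Safe Distillation: Tight Trade-offs between In-Domain and Out-of-Domain Generalization for Affine Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated ensemble distillation, a server merges $M$ client adapters into one using unlabeled public data. The generalization bound of PerAda (Xie et al., 2024) contains the total variation distance between the public and target distributions, so it is vacuous for out-of-domain public data. We determine how far this term can be capped when the logits are affine in the $p$ adapter parameters.

Call a student *$C$-consistent* if its error on the public domain is at most $C$ times the teachers' mean error. Call it *$R$-robust* if the same holds with factor $R$ on every distribution. For $p+1\le R<M$, the best $C$ compatible with $R$-robustness is, in the worst case,
$$\Theta\Big(1+\frac{p}{\log(4R/p)}\Big),$$
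while for $R\ge M$ it is $\Theta(1)$. Thus a bound with a constant leading factor admits no cap better than $\min\{M,2^{\Omega(p)}\}$. The lower bound holds for binary linear heads, noiseless targets and arbitrarily small shifts, however the student is computed. The upper bound is attained by distilling inside a Tukey depth region of the teachers.

## 1. Introduction

PerAda [1] trains small adapters on a frozen backbone. Its server distills the local adapters (teachers) into a global adapter of the same size (student), which then regularizes the personalized models. The central step of its generalization analysis [1, Theorem 1 and Lemma 7] has the form
$$
\mathrm{err}_\mu(\text{student})\le 2\,(\text{mean teacher risk on }\mu)+2\Phi+4\,\mathrm{TV}(\mu,\mu_{\rm aux})+\text{sampling terms}. \tag{1}
$$
Here $\mu$ is the target, $\mu_{\rm aux}$ is the public distribution, and $\Phi$ is the distillation error. The inequality holds for all teachers.

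The TV term is the weak point. The experiments in [1] use natural images as public data for a chest X-ray task, where one expects the distance to be close to 1. One would like to keep (1) for good public data and also have a guarantee that survives bad public data. With $\varepsilon_\mu$ denoting the teachers' mean error, this means
$$
\mathrm{err}_\mu(\text{student})\le\min\{\,C\varepsilon_\mu+O(\mathrm{TV}),\ R\,\varepsilon_\mu\,\}\quad\text{for all }\mu. \tag{2}
$$

If the logits are affine in $p$ parameters, each half of (2) is easy alone. Selecting a teacher on the public data gives $C=3$ and $R=M$. A centerpoint of the teachers ignores the public data and gives $C=R=p+1$. We ask whether one student can do well on both counts.

**Our Approach.** A robust student must lie deep inside the set of teachers. We construct sparse teachers, each making few mistakes on the public domain, such that every deep point inherits the mistakes of many of them. In the other direction, we sample public points and keep the teachers that agree with the plurality on all of them. With small but sufficient probability, enough teachers survive for their hull to contain a deep point. The two arguments match up to constants. Our results, all for affine models, are as follows.

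- We determine the optimal worst-case $C$ for every $p$, $M$ and $R$, up to absolute constants (Theorem 4).
- We attain it with a finite-sample bound of the form (2), and by convex programming when $R$ is large enough (Theorems 1 and 2).
- We show that not knowing whether the public data are in-domain costs a factor $\Theta(1+\min\{M/p,\ p/\log 2p\})$ (Corollary 5).
- For $M\ge pR$, we also give a lower bound for randomized servers that need only succeed on a fixed target with high probability (Theorem 6).

## 2. Related Work

**Generalization of Distillation.** Lin et al. [2] bound the risk of the ensemble itself. Xie et al. [1], building on Hsu et al. [3], add the distillation error and the TV term. Out-of-domain public data remain a practical concern [4]. Balsubramani and Freund [5] combine classifiers optimally using unlabeled test data, but their output need not belong to the teachers' class.

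**Aggregation by Depth.** A deep classifier has small error relative to a random ensemble member [6]. Kamp et al. [7] aggregate models by Radon points. Kane et al. [8] and Bousquet et al. [9] use Helly numbers to project a majority vote into the hypothesis class. This is the closest earlier work, and the endpoint $C=R=p+1$ belongs to it. Our depth region is also the "safe area" of Byzantine agreement [10]. We know of no earlier lower bound on attaining the two guarantees together, and of no improvement on $C=O(p)$ for $R<M$.

**Tools.** The terms consistency and robustness come from algorithms with predictions [11]. Lemma 8 is the stable compression argument of [9] in Poisson form, and is related to the fractional Helly theorem [12]. The survival step resembles dependent random choice [13]. Random Tverberg partitions appear in [14]. Lemma 10 is a standard expansion calculation of the kind used for sparse codes [15].

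## 3. Preliminaries and Challenges

An **affine model** has logits $f(\theta,x)=b(x)+J(x)\theta\in\mathbb R^k$, where $\theta\in\mathbb R^p$ and $b,J$ are frozen measurable maps. Linear heads and linearized adapters are examples. The prediction $h_\theta(x)$ is the smallest index with maximal logit, so each set $\{\theta:h_\theta(x)=y\}$ is convex. A **binary linear head** predicts $+$ on $x\in\mathbb R^p$ exactly when $\langle\theta,x\rangle>0$.

Fix teachers $\theta_1,\dots,\theta_M$ and an input distribution $\mu_{\rm aux}$. For a labeled distribution $\mu$ with input marginal $\mu_X$, let
$$
\mathrm{err}_\mu(\theta)=\Pr_\mu[h_\theta(x)\ne y],\qquad
\varepsilon_\mu=\frac1M\sum_m\mathrm{err}_\mu(\theta_m),\qquad
\tau_\mu=\sup_S|\mu_X(S)-\mu_{\rm aux}(S)|.
$$

**Definition.** A student $\theta\in\mathbb R^p$ is *$C$-consistent* if $\mathrm{err}_\mu(\theta)\le C\varepsilon_\mu$ whenever $\mu_X=\mu_{\rm aux}$. It is *$R$-robust* if $\mathrm{err}_\mu(\theta)\le R\varepsilon_\mu$ for every $\mu$. We write $C^*(p,M,R)$ for the infimum of those $C$ such that every affine model with $p$ parameters, every $M$ teachers and every $\mu_{\rm aux}$ admit a student with both properties.

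We also set
$$R_0=\frac{M}{\lceil M/(p+1)\rceil}\le\min\{M,p+1\}.$$
If $M\le p+1$, then $R_0=M$. Otherwise $R_0>(p+1)/2$.

Two examples show the difficulties.

(1) **Logit averaging is not enough.** In an affine model, the teachers' mean logits are the logits of their mean parameter. PerAda's server starts at this mean, where its loss is already zero, and returns it. Take $p=1$, with $M-1$ linear heads equal to $1$ and one equal to $-M$. Their mean misclassifies $(1,+)$, although only one teacher does. So this rule has $C\ge M$. This agrees with (1), because $\Phi$ measures distance to the mean *probabilities*.

(2) **Without affinity, $R<M$ can be impossible.** Give a scalar parameter $w$ the binary score $x_0+x_1w+x_2w^2$, and take the teachers $1,\dots,M$. For any student $\theta$, some input has score $(w-\theta)^2-1/8$. With label $+$, the student errs there and at most one teacher does.

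## 4. Method

**Depth Region.** For $I\subseteq[M]$, let $K_I=\mathrm{conv}\{\theta_m:m\in I\}$. Given $R\ge R_0$, define
$$
t=\lceil M/R\rceil-1,\qquad D=\bigcap_{|I|\ge M-t}K_I .
$$

**Distillation Objective.** Let $\bar y(x)$ be the teachers' plurality label, with a fixed rule for ties. Let $I(x)$ be the set of teachers that vote for it. For an input distribution $\nu$, put
$$
V_\nu(\theta)=\nu\{x:\theta\notin K_{I(x)}\},\qquad v_\nu=\mathbb E_\nu\big[1-|I(x)|/M\big].
$$
By convexity, $V_\nu(\theta)$ bounds the probability that $h_\theta\ne\bar y$. It takes finitely many values, so its minimum over $D$ is attained. (Lemma 7 shows that $D\neq\emptyset$.)

> **Algorithm 1 (Depth-constrained distillation).**
> **Input:** the teachers, $n$ public points, and $R\ge R_0$.
> 1. Label each public point $x$ with $\bar y(x)$.
> 2. Return a point $\hat\theta\in D$ that disagrees with the fewest labels.

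## 5. Generalization Bounds

All models in this section are affine. Proofs are in Appendix A. Define
$$
\gamma(\rho)=4+\frac{6(p+1)}{\ln(1/\rho)},\qquad
\Gamma=\begin{cases}
1,&R\ge M,\\
R,&R<\min\{M,\,4(p+1)\},\\
\gamma\big((p+1)/R\big),&4(p+1)\le R<M.
\end{cases}
$$

**Theorem 1 (Generalization with a capped TV term).** *Let $R\ge R_0$.*

*(a) Any minimizer $\theta^\circ$ of $V_{\mu_{\rm aux}}$ over $D$ satisfies, for every $\mu$,*
$$\mathrm{err}_\mu(\theta^\circ)\le\min\{(\Gamma+2)\varepsilon_\mu+2\tau_\mu,\ R\varepsilon_\mu\}.$$

*(b) The output of Algorithm 1 is always $R$-robust. Fix $\mu$ and draw the public points i.i.d. from $\mu_{\rm aux}$. With probability at least $1-\delta$, simultaneously for all choices of teachers,*
$$
\mathrm{err}_\mu(\hat\theta)\le(4\Gamma+24)\varepsilon_\mu+21\tau_\mu+11\Delta,
\qquad \Delta=\frac{4\big(p\ln(4kn)+\ln(8/\delta)\big)}{n}.
$$

**Remark 1.** (1) **Reuse of public data.** Part (b) is uniform over teachers, so they may depend on the public points through earlier rounds. (2) **Teacher risk.** Classification error is at most twice the risk $\mathbb E[1-\mathrm{softmax}(f)_y]$ used in [1], so the bounds can also be stated in that risk. (3) **Personalized models.** As in [1, Theorem 2], a personalized model inherits the bounds after adding its rate of disagreement with the student.

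Algorithm 1 need not be efficient. For large $R$, convex programming suffices.

**Theorem 2 (Efficient aggregation).** *Let $\mu_{\rm aux}$ be uniform on $n$ given points. Suppose that $R_0\le R<M$ and $\rho:=2(p+1)(p+3)\ln M/R\le1/4$. There is a randomized algorithm that solves $\lceil(4/\rho)\ln(1/\delta)\rceil$ convex quadratic programs of size polynomial in $p,M,n$. With probability at least $1-\delta$, it returns an $R$-robust, $(\gamma(\rho)+2)$-consistent student.*

If $R\ge(2(p+1)(p+3)\ln M)^2$, then $\rho\le R^{-1/2}$, and hence $\gamma(\rho)=O(\Gamma)$.

## 6. Lower Bounds

We now show that the growth of $\Gamma$ cannot be avoided. Proofs are in Appendix B.

**Theorem 3 (No student has both guarantees).** *Let $p\ge2$, $p+1\le R<M$ and $0<\tau\le1$. There are $M$ binary linear heads in $\mathbb R^p$ and a labeled distribution $\mu_0$ with $\varepsilon_{\mu_0}>0$ such that every $\theta\in\mathbb R^p$ satisfies at least one of the following:*

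1. $\displaystyle \mathrm{err}_{\mu_0}(\theta)>\frac{p-1}{e\,(8+\ln(R/p))}\,\varepsilon_{\mu_0}$;
2. $\mathrm{err}_\mu(\theta)>R\varepsilon_\mu$ *for some $\mu$ within total variation distance $\tau$ of $\mu_0$.*

*Each of these distributions is classified perfectly by some linear head.*

The theorem says that no suitable student exists, so more public data, labels or computation cannot help. It remains true if the teachers are measured by the softmax risk of [1].

**Theorem 4 (Optimal trade-off).** *For all $p,M\ge1$ and $R>0$, with absolute implied constants,*
$$
C^*(p,M,R)=\begin{cases}
\infty,&R<R_0,\\[2pt]
\Theta\!\Big(1+\dfrac{p}{\log(4R/p)}\Big),&R_0\le R<M,\\[6pt]
\Theta(1),&R\ge M.
\end{cases}
$$

**Remark 2.** (1) **A jump at $R=M$.** Every teacher is $M$-robust. Any improvement on this, however small, raises the in-domain factor to $\Omega(p/\log(4M/p))$ when $M>p+1$. (2) **Constant leading factor.** Keeping $C=O(1)$, as in (1), forces $R\ge\min\{M,2^{\Omega(p)}\}$. (3) **Scope.** The middle regime requires $M>p+1$, that is, many clients and a small head. For fewer clients, the theorem says that $M\varepsilon_\mu$ is the best cap. Like (1), these statements cover all teachers, and do not describe a typical training run.

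Now let $B(\mu)=\min\{\varepsilon_\mu+\tau_\mu,\ \min(M,p)\,\varepsilon_\mu\}$. A server that is told which term is smaller attains error $O(B(\mu))$, by using Theorem 1(a) with $R=M$ or $R=R_0$.

**Corollary 5 (Cost of an unknown shift).** *Let $\alpha^*$ be the infimum of those $\alpha$ for which every affine instance with $p$ parameters and $M$ teachers has one student satisfying $\mathrm{err}_\mu\le\alpha B(\mu)$ for all $\mu$. Then*
$$\alpha^*=\Theta\big(1+\min\{M/p,\ p/\log 2p\}\big).$$

On a fixed target, a uniformly random teacher has expected error $\varepsilon_\mu$. The obstruction returns, however, when high confidence is required.

**Theorem 6 (Randomized servers).** *Let $p\ge4$, $R\ge1$, $M\ge pR$ and $0<\delta\le1/4$. There are $M$ binary linear heads and a distribution $\mu_0$ with the following property. Suppose a random student satisfies $\mathrm{err}_{\mu_0}\le C\varepsilon_{\mu_0}$ with probability at least $1-\delta$. Suppose also that, for each fixed $\mu$, it satisfies $\mathrm{err}_\mu\le R\varepsilon_\mu$ with probability at least $1-\delta$. Then*
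$$C\ge\frac{\min\{(p-1)/11,\ \tfrac13\ln\frac1{2\delta}\}}{7+\ln R}.$$

For $\delta\le e^{-p}$ and $R\ge p^2$, this gives $C=\Omega(p/\log(4R/p))$, as in Theorem 4. We do not claim that it is tight for larger $\delta$.

## 7. Conclusion

For affine adapters and $R\ge R_0$, the error bound of a distilled student can be capped at $R$ times the teachers' mean error, whatever the TV term. For $R<M$, the worst-case price is a leading factor of order $1+p/\log(4R/p)$. The optimal trade-off for randomized servers at moderate confidence remains open.

# Appendix

Appendix A proves Theorems 1 and 2. Appendix B proves the results of Section 6.

## A. Generalization Analysis

### A.1 Preliminaries

We use three classical results.

- **Helly's theorem.** If finitely many convex sets in $\mathbb R^p$ have empty intersection, then so do some $p+1$ or fewer of them.
- **The centerpoint theorem.** For any $N$ points in $\mathbb R^p$, counted with multiplicity, there is a point $z$ such that every closed halfspace containing $z$ contains at least $N/(p+1)$ of them.
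- **Relative deviation** (a consequence of [16, Theorem 5.1]). Consider a class of events with growth function $\Pi$, and let $\Delta=4(\ln\Pi(2n)+\ln(8/\delta))/n$. With probability at least $1-\delta$, the true probability $P$ and the empirical frequency $P_n$ of every event satisfy $P\le2P_n+\Delta$ and $P_n\le2P+\Delta$.

No label receives more votes than the plurality label. In particular, if the plurality is wrong, then at least half of the teachers are wrong. Hence, for every $\mu$,
$$
v_{\mu_X}\le\varepsilon_\mu,\qquad
\Pr_\mu[\bar y(x)\ne y]\le2\varepsilon_\mu,\qquad
\mathrm{err}_\mu(\theta)\le2\varepsilon_\mu+V_{\mu_X}(\theta). \tag{3}
$$

### A.2 Useful Lemmas

**Lemma 7.** *Let $R\ge R_0$. Every point of $D$ is $R$-robust. If $A\subseteq[M]$ and $|A|>(p+1)t$, then $K_A\cap D\ne\emptyset$. In particular, $D\ne\emptyset$.*

*Proof.* Let $\theta\in D$, and let $I$ be the set of teachers that are correct on $(x,y)$. If $|I|\ge M-t$, then $\theta\in K_I$, so $\theta$ is correct by convexity. Thus wherever $\theta$ errs, at least $t+1\ge M/R$ teachers err. Integrating over $\mu$ gives robustness.

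Any $p+1$ index sets of size at least $M-t$ together omit at most $(p+1)t$ indices, so they share an element of $A$. By Helly's theorem, the sets $K_{A\cap I}$ with $|I|\ge M-t$ have a common point. It lies in $K_A\cap D$.

Finally, $R\ge R_0$ gives $t\le\lceil M/(p+1)\rceil-1<M/(p+1)$, so we may take $A=[M]$. ∎

**Lemma 8.** *Let $D'\subseteq\mathbb R^p$ be compact and convex. Draw a $\mathrm{Poisson}(\lambda)$ number of independent points $x_i\sim\nu$. If $D'\cap\bigcap_iK_{I(x_i)}$ is nonempty, let $\tilde\theta$ be its point of least Euclidean norm. Then, for all $\eta\geq 0$,*
$$\Pr[\tilde\theta\text{ exists and }V_\nu(\tilde\theta)>\eta]\le4^pe^{-\lambda\eta/2}.$$

*Proof.* Generate the sample as $2p$ independent blocks, each of size $\mathrm{Poisson}(\lambda/(2p))$. Let $B_j$ be the intersection of $D'$ with the sets $K_{I(x)}$ for $x$ in block $j$. For a set $T$ of $p$ blocks, let $\theta_T$ be the unique least-norm point of $\bigcap_{j\in T}B_j$, when this set is nonempty.

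Suppose that $\tilde\theta$ exists. The ball $\{\theta:\|\theta\|<\|\tilde\theta\|\}$ and the sets $B_1,\dots,B_{2p}$ have empty intersection. By Helly's theorem, so do $p+1$ of them. The ball is one of these, since every $B_j$ contains $\tilde\theta$. Hence $\tilde\theta=\theta_T$ for some $T$.

Fix $T$ and condition on its blocks. Suppose that $\theta_T$ exists and $V_\nu(\theta_T)>\eta$. The number of points in the other blocks with $\theta_T\notin K_{I(x)}$ is Poisson with mean at least $\lambda\eta/2$. If $\tilde\theta=\theta_T$, this number is zero, which has probability at most $e^{-\lambda\eta/2}$. Now sum over the $\binom{2p}{p}\le4^p$ choices of $T$. ∎

**Lemma 9 (Deep points with few violations).** *For $R\ge R_0$ and every $\nu$, some $\theta\in D$ has $V_\nu(\theta)\le\Gamma v_\nu$.*

*Proof.* Write $v=v_\nu$ and $v_m=\nu\{x:m\notin I(x)\}$, so that $v$ is the mean of the $v_m$.

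If $R\ge M$, then $t=0$ and $D$ contains all the teachers. Some teacher has $V_\nu(\theta_m)\le v_m\le v$.

For any $\theta\in D$, the event $\theta\notin K_{I(x)}$ implies $1-|I(x)|/M\ge1/R$. So $V_\nu(\theta)\le Rv$ by Markov's inequality. This settles the second case in the definition of $\Gamma$, and also the case $v=0$.

In the remaining case, put $\rho=(p+1)/R\le1/4$ and
$$
\lambda=\frac{\ln(1/\rho)}{2v},\qquad
\eta=\frac2\lambda\ln\frac{4^{p+1}}{\rho}=4v\Big(1+\frac{(p+1)\ln4}{\ln(1/\rho)}\Big)\le\gamma(\rho)\,v. \tag{4}
$$
Sample as in Lemma 8 with $D'=D$. Let $A=\bigcap_iI(x_i)$ be the set of surviving teachers, with $A=[M]$ for an empty sample. Teacher $m$ survives with probability $e^{-\lambda v_m}$. By Jensen's inequality,
$$\mathbb E|A|/M\ge e^{-\lambda v}=\sqrt\rho\ge2\rho.$$
Since $|A|/M\le1$, it follows that
$$\Pr[\,|A|\ge\rho M\,]\ge\rho. \tag{5}$$

On this event, $|A|\ge(p+1)M/R>(p+1)t$, so $K_A$ meets $D$ by Lemma 7. Also $K_A\subseteq K_{I(x_i)}$ for all $i$. Thus $\tilde\theta$ exists with probability at least $\rho$.

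By Lemma 8 and (4), the probability that $\tilde\theta$ exists and has $V_\nu(\tilde\theta)>\eta$ is at most $\rho/4$. So some outcome gives $\tilde\theta\in D$ with $V_\nu(\tilde\theta)\le\eta\le\Gamma v$. ∎

### A.3 Proof of Theorem 1

In both parts, robustness follows from Lemma 7. Apply Lemma 9 to the *target* marginal $\mu_X$. By (3), this gives $\theta^*\in D$ with
$$V_{\mu_X}(\theta^*)\le\Gamma\varepsilon_\mu,\qquad \mathrm{err}_\mu(\theta^*)\le(\Gamma+2)\varepsilon_\mu.$$

**Part (a).** We have
$$
V_{\mu_X}(\theta^\circ)\le V_{\mu_{\rm aux}}(\theta^\circ)+\tau_\mu\le V_{\mu_{\rm aux}}(\theta^*)+\tau_\mu\le\Gamma\varepsilon_\mu+2\tau_\mu.
$$
Now apply (3).

**Part (b).** Let $\mu'$ have marginal $\mu_{\rm aux}$ and the conditional label law of $\mu$, using any version defined on all inputs. The total variation distance between $\mu'$ and $\mu$ is $\tau_\mu$. For the analysis only, label the public points according to $\mu'$. Write $\hat e$ for empirical error and $\hat\varepsilon$ for its mean over the teachers.

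The error pattern of $\theta$ on $n$ labeled points is determined by the signs of $n(k-1)$ affine functions of $\theta$. Any $N$ affine functions on $\mathbb R^p$ have at most $\sum_{i\le p}2^i\binom Ni\le(2N+1)^p$ sign vectors. Hence $\Pi(2n)\le(4kn)^p$.

With probability at least $1-\delta$, the relative deviation bounds therefore hold for all $\theta\in\mathbb R^p$. On that event, for every choice of teachers,
$$
\hat\varepsilon\le2(\varepsilon_\mu+\tau_\mu)+\Delta,\qquad
\hat e(\theta^*)\le2\big((\Gamma+2)\varepsilon_\mu+\tau_\mu\big)+\Delta.
$$
On the sample, $\hat\theta$ disagrees with $\bar y$ no more often than $\theta^*$ does. The triangle inequality and (3) give
$$
\hat e(\hat\theta)\le2\hat e(\bar y)+\hat e(\theta^*)\le4\hat\varepsilon+\hat e(\theta^*)\le(2\Gamma+12)\varepsilon_\mu+10\tau_\mu+5\Delta.
$$
Finally, $\mathrm{err}_\mu(\hat\theta)\le2\hat e(\hat\theta)+\Delta+\tau_\mu$, which is the claimed bound. It does not involve the added labels, so it holds with probability at least $1-\delta$ over the public points alone. ∎

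### A.4 Proof of Theorem 2

**One trial.** Let $\nu=\mu_{\rm aux}$. Color the teachers independently and uniformly with $q=t+1\le2M/R$ colors, obtaining classes $G_1,\dots,G_q$. Put $D'=\bigcap_jK_{G_j}$. Deleting at most $t$ teachers leaves some class intact, so $D'\subseteq D$.

Independently, sample as in Lemma 8, with $\lambda$ and $\eta$ given by (4) for the present $\rho$. Computing $\tilde\theta$ is a convex quadratic program. Its variables are $\theta$ and one vector of convex weights for each color class and each distinct sampled point. If $v_\nu=0$, we use an empty sample, since every point of $D'$ then has $V_\nu=0$.

**Feasibility.** The proof of (5) uses only $\rho\le1/4$, so (5) still holds. Condition on a sample with $|A|\ge\rho M$, and let $z$ be a centerpoint of the teachers in $A$.

If $z\notin K_{A\cap G_j}$, then some closed halfspace contains $z$ and misses $A\cap G_j$. Halfspaces cut out at most $2\sum_{i\le p}\binom{M-1}{i}\le2M^p$ subsets of $A$. Each subset cut out by a halfspace containing $z$ has size at least $\rho M/(p+1)$. It therefore misses a given color with probability at most
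$$\exp\Big(-\frac{\rho M}{(p+1)q}\Big)\le\exp\Big(-\frac{\rho R}{2(p+1)}\Big)=M^{-(p+3)}.$$
A union bound over subsets and colors gives failure probability at most $2/M^2\le1/2$. Otherwise $z\in D'\cap K_A$. Hence $\tilde\theta$ exists with probability at least $\rho/2$.

**Completing the proof.** Apply Lemma 8 conditionally on the coloring. A trial produces a point with $V_\nu\le\gamma(\rho)v_\nu$ with probability at least $\rho/2-\rho/4=\rho/4$. So one of $\lceil(4/\rho)\ln(1/\delta)\rceil$ independent trials succeeds with probability at least $1-\delta$.

Return the candidate that disagrees least often with $\bar y$. It is $R$-robust by Lemma 7. If some trial succeeded, its rate of disagreement is at most $\gamma(\rho)v_\nu$. The first two inequalities in (3) then give $(\gamma(\rho)+2)$-consistency. ∎

## B. Lower Bound Analysis

### B.1 Sparse Teachers

**Lemma 10.** *Let $N\ge d\ge1$ and $s=5+\lceil\ln(N/d)\rceil$. There are vectors $u_1,\dots,u_N\in\mathbb R^d$ with the following properties.*

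1. *Each has between $1$ and $s$ nonzero entries, and these lie in $[1,2]$.*
2. *For every $U\subseteq[d]$ with $|U|\le d/e$, the vectors supported in $U$ are linearly independent. In particular, there are at most $|U|$ of them.*

*Proof.* Form each support from $s$ independent uniform draws from $[d]$. For $1\le j\le d/e$, the probability that some $j$-set contains $j+1$ of the supports is at most
$$
\binom dj\binom N{j+1}\Big(\frac jd\Big)^{s(j+1)}
\le\Big[e^2\,\frac Nd\Big(\frac jd\Big)^{s-2}\Big]^{j+1}\le e^{-(j+1)}.
$$
These bounds sum to less than 1. Fix supports such that every set $U$ of size at most $d/e$ contains at most $|U|$ of them.

Apply this property to the subsets of such a $U$. It shows that the supports inside $U$ satisfy Hall's condition, so they have distinct representatives. The corresponding square minor is then a nonzero polynomial in the nonzero entries.

Draw these entries independently and uniformly from $[1,2]$. Almost surely, none of the finitely many minors vanishes. ∎

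Below we take $d=p-1$ and $a_i=(1,u_i)\in\mathbb R^p$. For a parameter $\kappa\in(0,1)$, define the inputs
$$z_0=(1,0),\qquad z_j=(\kappa,-\mathbf e_j)\quad(j\in[d]),$$
where $\mathbf e_j$ is the $j$th basis vector. Every example in this appendix has label $+$ unless stated otherwise. The head $a_i$ is correct on $z_0$, and errs on $z_j$ exactly when $j\in\mathrm{supp}(u_i)$. The head $(1,0)$ is correct on all these inputs.

### B.2 Proof of Theorem 3

**Teachers.** Let $t=\lceil M/R\rceil-1\ge1$ and $N=\lceil M/t\rceil$. Since $M/(2R)\le t<M/R$, we have $R<N\le3R$. Lemma 10 applies, with
$$s\le6+\ln(6R/p)\le8+\ln(R/p).$$
Since $N\le M\le Nt$, we can form $M$ teachers by using each $a_i$ at least once and at most $t$ times.

**Deep points are dense.** Let
$$E=\bigcap_{i=1}^N\mathrm{conv}\{u_l:l\ne i\}.$$
We claim that every $u\in E$ has more than $d/e$ positive coordinates.

Write $u$ as a convex combination of the $u_l$, and choose an index $i$ with positive weight. Since $u\in E$, it has a second convex representation that omits $u_i$. All the vectors are nonnegative, so every vector used in either representation is supported in $\mathrm{supp}(u)$. The difference of the two representations is a nontrivial linear dependence among such vectors. By Lemma 10, $|\mathrm{supp}(u)|>d/e$.

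Thus the $(\lfloor d/e\rfloor+1)$th largest coordinate is a positive continuous function on the compact set $E$. We can therefore choose $\kappa\in(0,1)$ such that every $u\in E$ has more than $d/e$ coordinates that are at least $\kappa$. If $E$ is empty, any $\kappa$ will do.

**The public domain.** Let $\mu_0$ put mass $1-\tau$ on $z_0$ and mass $\tau/d$ on each of $z_1,\dots,z_d$. Then $0<\varepsilon_{\mu_0}\le\tau s/d$.

**Completing the proof.** Fix $\theta\in\mathbb R^p$, and let $Q_i$ be the closed convex cone generated by $\{a_l:l\ne i\}$.

*Case 1: $\theta$ lies in every $Q_i$.* If $\theta=0$, it errs on every example. Otherwise $\theta=c\,(1,u)$ with $c>0$ and $u\in E$, and it errs on $z_j$ whenever $u_j\ge\kappa$. In both situations,
$$\mathrm{err}_{\mu_0}(\theta)>\frac\tau e\ge\frac d{es}\,\varepsilon_{\mu_0}.$$
This is alternative 1.

*Case 2: $\theta\notin Q_i$ for some $i$.* By Farkas' lemma, there is $x'$ with $\langle\theta,x'\rangle<0$ and $\langle a_l,x'\rangle\ge0$ for all $l\ne i$. For small $\beta>0$, the input $x=x'+\beta z_0$ satisfies $\langle\theta,x\rangle<0$ and $\langle a_l,x\rangle>0$ for all $l\ne i$.

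Let $\mu$ put mass $1-\tau$ on $z_0$ and mass $\tau$ on $x$. It is within distance $\tau$ of $\mu_0$, and every $a_l$ with $l\ne i$ classifies it perfectly. Hence
$$\varepsilon_\mu\le\tau t/M<\tau/R,\qquad \mathrm{err}_\mu(\theta)\ge\tau.$$
This is alternative 2. ∎

For the softmax risk, multiply each input by a sufficiently large positive constant. Predictions do not change, and the risk of a teacher on an input that it classifies correctly tends to zero. The strict inequalities above have slack independent of $\theta$, so both survive.

### B.3 Proofs of Theorem 4 and Corollary 5

**The range $R<R_0$.** This is the classical simplex example. Let $w_1,\dots,w_p$ be a basis of $\mathbb R^p$, and let $w_0=-\sum_{j\ge1}w_j$. Choose $M$ teachers among these vectors, using each at most $\lceil M/(p+1)\rceil$ times.

Write a student as $\theta=\sum_{j=0}^pc_jw_j$, and let $c_i$ be a largest coefficient. Choose $x$ with $\langle w_j,x\rangle=1$ for all $j\ne i$. Then $\langle w_i,x\rangle=-p$, so
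$$\langle\theta,x\rangle=\sum_{j\ne i}c_j-pc_i\le0.$$
The student errs on $(x,+)$, while at most a fraction $1/R_0$ of the teachers do. So no student is $R$-robust.

**Upper bounds.** For $R\ge R_0$, Theorem 1(a) gives $C^*\le\Gamma+2$. This equals 3 when $R\ge M$.

If $R_0\le R<M$, then $M>p+1$ and $R>(p+1)/2$. There are two subcases.

- For $R<4(p+1)$, we have $\Gamma=O(p)$ and $\log(4R/p)=\Theta(1)$.
- For $R\ge4(p+1)$, we have $\ln(R/(p+1))=\Theta(\log(4R/p))$.

Both give the claimed order.

**Lower bounds.** With uniformly random binary labels, every classifier has error $1/2$. So $C^*\ge1$ always, which handles $R\ge M$ and $p=1$.

Otherwise, let $R'=\max\{R,p+1\}$. Then $R'<M$ and $R'\le2R$. An $R$-robust student is also $R'$-robust. Apply Theorem 3 with $R'$, taking $\mu_{\rm aux}$ to be the marginal of $\mu_0$. This gives
$$C^*\ge\frac{p-1}{e\,(8+\ln(R'/p))}=\Omega\Big(\frac p{\log(4R/p)}\Big).$$
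Theorem 4 follows. ∎

**Proof of Corollary 5.** Theorem 1(a) with $R=M$ gives $\alpha^*=O(1+M/p)$. If $M>p$, we may instead take $R=4(p+1)\sqrt p$, which gives
$$\alpha^*\le\max\{\Gamma+2,\ R/p\}=O(p/\log2p).$$

Conversely, a student with factor $\alpha$ is $\alpha$-consistent and $\alpha p$-robust. Hence $\alpha\ge C^*(p,M,\alpha p)\ge1$. Either $\alpha\ge M/p$, or Theorem 4 gives $\alpha\log(4\alpha)=\Omega(p)$. The latter implies $\alpha=\Omega(p/\log2p)$. ∎

### B.4 Proof of Theorem 6

**Teachers.** Apply Lemma 10 with $N=\lceil dR\rceil\le M$, so that $s\le7+\ln R$. Spread the $M$ teachers as evenly as possible over the $a_i$, so that each is used at most $2M/N$ times. Set $\kappa=1/(2d)$, and let $\mu_0$ be uniform on $z_1,\dots,z_d$. Then $\varepsilon_{\mu_0}\le s/d$.

**Fixed targets.** Let $j=\lfloor d/e\rfloor$. Since $d\ge3$, we have $j\ge d/(2e)$. For each $j$-set $U\subseteq[d]$, put
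$$x_U=(-\tfrac12,\mathbf 1_{[d]\setminus U}).$$
The head $a_i$ errs on $x_U$ only if $\mathrm{supp}(u_i)\subseteq U$. By Lemma 10, the fraction of teachers that err there is at most $2j/N<1/R$.

Apply the hypothesis to the point masses at $x_U$ and at $z_0$. It shows that the random student errs on each of these inputs with probability at most $\delta$.

**Completing the proof.** Write the student as $\theta=(c,w)$. Let $W=\{l:w_l\ge\kappa c\}$, which indexes its mistakes among $z_1,\dots,z_d$. With probability at least $1-2\delta\ge1/2$, we have both $c>0$ and $|W|\le Cs$. On this event, $W\subseteq U$ implies
$$\langle\theta,x_U\rangle\le-c/2+d\kappa c=0,$$
so the student errs on $x_U$.

If $Cs>j/2$, then $Cs>d/11$ and the theorem follows. Otherwise, on the same event, an independent uniformly random $j$-set $U$ contains $W$ with probability at least
$$\Big(\frac j{2d}\Big)^{|W|}\ge(4e)^{-Cs}.$$
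Averaging over $U$ gives $\delta\ge\frac12(4e)^{-Cs}$. Since $\ln(4e)<3$, we obtain $Cs\ge\frac13\ln\frac1{2\delta}$. ∎
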